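# On the Limits of One-to-One Semantics for Hybrid ASP Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Fandinno, Schaub and Wanko translate hybrid answer set programs, rule by rule, into the logic of Here-and-There with constraints. Each stable model then corresponds to many equilibrium models. We determine how far other rule-by-rule translations can improve on this, for finite programs with finitely many external atoms. For every consistent, compositional theory, we characterize the trade-off between the number of equilibrium models per stable model and the number of global variables, that is, variables linking rules without a common atom. The theories of three solvers behave differently. For clingo[DL], there is a one-to-one translation of linear size whose only global variables are those of the theory. For clingo[LP] in $d\ge 2$ variables, $2d$ global variables suffice, but a witness together with finitely many global Boolean variables does not. For clingcon over the integers, no translation with finitely many global variables even bounds the number of equilibrium models per stable model. Over bounded integer domains, we compute the optimal trade-off exactly.

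## 1 Introduction

Answer Set Programming (ASP) is often combined with numeric constraints. Systems such as clingcon, clingo[DL] and clingo[LP] accept a stable model if some assignment, called a *witness*, satisfies its theory atoms. Cabalar et al. (2021; 2023) give this practice a logical basis by translating programs, rule by rule, into the logic of Here-and-There with constraints ($\mathrm{HT}_c$; Cabalar et al. 2016). Their main theorem is a *one-to-many* correspondence: a stable model reappears once for each of its witnesses.

In the study of translations between logic programs, however, faithfulness usually means a bijection (Janhunen 2006). A bijection is also what one needs to count stable models or to list them without repetition. Later work obtains one either by regarding every witness as a separate answer (Cabalar et al. 2025) or, for difference constraints, by moving to a logic with ordered domains (Cabalar et al. 2026a). This leaves open whether a better translation into $\mathrm{HT}_c$ would do.

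We answer this question for finite programs with finitely many external atoms. A translation may use any domain, any constraint atoms and any number of local auxiliary variables. We count only its *global* variables, which link rules that have no atom in common. Our main theorem equates the existence of such translations with a covering property of the satisfiable sets of the theory. We then construct covers, or rule them out, for linear constraints in $d$ variables.

- For integer constraints, no translation with finitely many global variables bounds the number of equilibrium models per stable model, even if $d=1$. If every variable has $n$ values, the best bound with normal rules and $N\ge1$ global variables is exactly $\lceil n^d/(2N+1)\rceil$.
- For real constraints, a bijection is possible with $2d$ global variables. For $d\ge2$, it is impossible if the global variables hold only a witness and finitely many bits.
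- For difference constraints, the $d$ variables of the theory suffice, and ordered domains are not needed.

Proofs are given in the appendix.

## 2 Background

We use the framework of Cabalar et al. (2021). There are regular atoms $\mathcal A$ and theory atoms $\mathcal T$, and each $s\in\mathcal T$ has a complement $\hat s\in\mathcal T$ with $\hat{\hat s}=s$. A set of theory atoms is *consistent* if it contains no complementary pair. A *compositional* theory $\mathfrak T$ has a nonempty set of assignments, each satisfying some of the theory atoms. A set $S\subseteq\mathcal T$ is *satisfiable* if one assignment, a *witness*, satisfies all its members. As in their main theorem, all our theories are compositional and *consistent*, meaning that satisfiable sets are consistent.

An *instance* $(P,\mathcal E)$ consists of a finite set $\mathcal E\subseteq\mathcal T$ of *external* atoms, closed under complement, and a finite set $P$ of rules
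$$b_0\leftarrow b_1,\dots,b_i,\neg b_{i+1},\dots,\neg b_j .$$
Body atoms are regular or external. The head is $\bot$, a regular atom, or a *founded* atom from $\mathcal T\setminus\mathcal E$. A set $X\subseteq\mathcal A\cup\mathcal T$ is a *stable model* of the instance if

1. $X\cap\mathcal T$ is satisfiable,
2. $X$ contains $s$ or $\hat s$ for each $s\in\mathcal E$, and
3. $X$ is an ordinary stable model of $P\cup\{s\leftarrow{}\mid s\in X\cap\mathcal E\}$.

For our theories, this agrees with the original definition (cf. Cabalar et al. 2025, Theorem 3).

In $\mathrm{HT}_c$, a *valuation* is a partial map from variables to a domain, and valuations are ordered by inclusion. Each *constraint atom* denotes an upward closed set of valuations, membership in which depends only on the variables of the atom. For example, $z:Q$ holds if $z$ has a value in $Q$. A propositional atom $p$ abbreviates $p:\{\mathbf t\}$.

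A pair $\langle h,t\rangle$ with $h\subseteq t$ satisfies an atom if $h$ belongs to its denotation. The connectives $\bot,\wedge,\vee$ are read as usual. The pair satisfies $\varphi\to\psi$ if, for both $w\in\{h,t\}$, $\langle w,t\rangle\models\varphi$ implies $\langle w,t\rangle\models\psi$. Negation $\neg\varphi$ stands for $\varphi\to\bot$, and its truth depends on $t$ alone. We call $t$ a *model* of a set $\Gamma$ of formulas if $\langle t,t\rangle\models\Gamma$. It is an *equilibrium model* if, in addition, no $h\subsetneq t$ has $\langle h,t\rangle\models\Gamma$.

A *normal rule* is an implication whose antecedent is a conjunction of atoms and negated formulas. Its consequent is $\bot$ or an atom that holds only when all its variables are defined. It follows directly that if $\langle h,t\rangle$ and $\langle h',t\rangle$ satisfy a normal rule, then so does $\langle h\cap h',t\rangle$.

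The translation $\tau$ of Cabalar et al. (2021) reads each rule as an implication and each theory atom as the constraint it expresses. It adds the axiom $\tau(s)\vee\tau(\hat s)$ for every $s\in\mathcal E$.

## 3 Characterization of Rule-by-Rule Translations

We first say what counts as a translation, then introduce its combinatorial counterpart, and finally relate the two.

### 3.1 Width and multiplicity

A *component* is a rule, a pair $\{s,\hat s\}$, or the symbol $\circ$, which contains no atom. A *translation* $\sigma$ for $\mathfrak T$ maps each component to a set of $\mathrm{HT}_c$ formulas over one common signature. We put
$$\sigma(P,\mathcal E)=\sigma(\circ)\cup\bigcup_{r\in P}\sigma(r)\cup\bigcup_{s\in\mathcal E}\sigma(\{s,\hat s\}).$$
For every instance, we require a map from the equilibrium models of $\sigma(P,\mathcal E)$ onto the stable models of $(P,\mathcal E)$. The translation has *multiplicity* at most $\mu$ if no stable model of any instance has more than $\mu$ preimages. It is *one-to-one* if $\mu=1$, and *normal* if it produces only normal rules.

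Two distinct components are *unrelated* if no atom of one, nor its complement, occurs in the other. A variable is *global* if it occurs in the translations of two unrelated components. The *width* of $\sigma$ is the number of global variables. Thus, variables introduced for one rule or for one atom are not counted.

If the theory has $d$ variables, then $\tau$ has width at most $d$. We may regard $\tau$ as normal, since its axiom is equivalent to the rules $\neg\tau(s)\to\tau(\hat s)$ and $\neg\tau(\hat s)\to\tau(s)$.

### 3.2 Interval covers

For $B\subseteq M\subseteq\mathcal T$, the *interval* $[B,M]$ consists of all finite consistent sets $S$ with $B\subseteq S\subseteq M$. A *cover* of $\mathfrak T$ is an indexed family of intervals whose union is exactly the family of finite satisfiable sets. It has *rank* at most $k$ if $|B|\le k$ for all its intervals. It has *ply* at most $\mu$ if no set lies in more than $\mu$ of them.

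For illustration, let $x$ range over $\{1,2,3\}$ and consider only the atoms $s_i=(x\neq i)$. Grouping satisfiable sets by their least witness gives ply 1 and rank 2, because two atoms are needed to justify the value 3. Rank 1 is also possible:
$$[\emptyset,\emptyset],\quad[\{s_1\},\{s_1,s_2\}],\quad[\{s_2\},\{s_2,s_3\}],\quad[\{s_3\},\{s_3,s_1\}].$$
The next two results extend this example.

**Proposition 1.** *If $\mathfrak T$ has a consistent, minimal unsatisfiable set of $m$ atoms, then every cover of rank at most $k$ has ply at least $m/(2k+1)$.*

**Proposition 2.** *If $\mathfrak T$ has a finite number $m$ of assignments, then for every $k\ge0$ it has a cover of rank at most $k$ and ply at most $\lceil m/(2k+1)\rceil$.*

### 3.3 Translations as covers

**Theorem 1 (Main Result).** *Let $\mathfrak T$ be a consistent, compositional theory and let $N,\mu\ge1$ be integers.*

1. *There is a normal translation of width at most $N$ and multiplicity at most $\mu$ iff there is a cover of rank at most $N$ and ply at most $\mu$.*
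2. *There is a translation of width at most $N$ and multiplicity at most $\mu$ iff there is a cover of rank at most $2^N-1$ and ply at most $\mu$.*

The implications from left to right also hold for $N=0$. They use only programs made of founded facts. Alternatively, they can use only programs made of integrity constraints over external atoms. Hence our lower bounds apply under either treatment of theory atoms.

Intuitively, any number of rules can object to a valuation, but few rules take part in making its global part minimal. An interval records the atoms that do not object in $M$, and those responsible for minimality in $B$.

## 4 Unique Witnesses modulo Linear Equations

We now fix variables $x_1,\dots,x_d$ with $d\ge1$ and consider the following theories.

- $\mathfrak L_d$, the theory of clingcon, has the atoms $a\cdot x\prec b$ with $a\in\mathbb Z^d$, $b\in\mathbb Z$ and ${\prec}\in\{\le,<,\ge,>,=,\ne\}$. Its assignments form $\mathbb Z^d$. Complementation negates the comparison symbol.
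- $\mathfrak L_{d,n}$, for $n\ge2$, has the same atoms over $\{0,\dots,n-1\}^d$.
- $\mathfrak I_d$ is $\mathfrak L_d$ without $=$ and $\ne$.
- $\mathfrak R_d$, the theory of clingo[LP], has the atoms of $\mathfrak L_d$ over $\mathbb R^d$.
- $\mathfrak D_d$, for $d\ge2$, is the theory of clingo[DL]. It has the atoms $x_i-x_j\le c$ with $i\ne j$ and $c\in\mathbb Z$, over $\mathbb Z^d$. The complement of such an atom is $x_j-x_i\le -c-1$.

For clingcon, the one-to-many correspondence cannot be avoided.

**Theorem 2.** *No translation for $\mathfrak L_d$ has both finite width and bounded multiplicity. For $\mathfrak L_{d,n}$ and $N\geq1$, the least multiplicity of a translation of width at most $N$ is*
$$\left\lceil\frac{n^d}{2N+1}\right\rceil\ \text{ for normal translations, and }\ \left\lceil\frac{n^d}{2^{N+1}-1}\right\rceil\ \text{ in general.}$$

On $\mathfrak L_{d,n}$, the translation $\tau$ has multiplicity $n^d$. So normal translations of the same width can gain a factor of $2d+1$, up to rounding, and no more. The default domain of clingcon has $2^{31}-1$ values (Cabalar et al. 2026b). For a single variable over this domain, a normal one-to-one translation needs $2^{30}-1$ global variables.

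Large multiplicities already arise from short programs.

**Proposition 3.** *Let $\sigma$ be a translation for $\mathfrak L_d$ of finite width $N$. Put $k=N$ if $\sigma$ is normal and $k=2^N-1$ otherwise. For every $m\ge1$, there is a program of at most $d(m+2)$ facts, with one stable model and at most $m^d$ witnesses, whose translation has at least $\big(dm/(\mathrm e(d+k))\big)^d$ equilibrium models.*

For normal translations of width $d$, this gives $(m/(2\mathrm e))^d$ equilibrium models, where $\tau$ has at most $m^d$.

Difference constraints behave very differently. With $s=(x-y\le c)$, associate the set $\Psi_s$ of four rules
$$
\begin{gathered}
\neg(x-y\le c)\to\bot,\qquad \neg(x\ge1)\to x\ge0,\qquad \neg(y\ge1)\to y\ge0,\\
x\ge0\,\wedge\,\neg(x-y\le c-1)\to y\ge0 .
\end{gathered}\tag{1}
$$
The value zero supports itself. Any other value must be supported through a constraint that holds with equality. For instance, the atoms $x-y\le-1$ and $y-z\le-2$ yield the single equilibrium model $x=0$, $y=1$, $z=3$.

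**Proposition 4.** *The rules (1) give a normal one-to-one translation for $\mathfrak D_d$ of linear size, whose global variables are among $x_1,\dots,x_d$. The equilibrium model for a stable model $X$ gives the variables of $X\cap\mathcal T$ their least nonnegative witness.*

Call a translation *plain* if two conditions hold. First, in each equilibrium model, the values of $x_1,\dots,x_d$ satisfy the theory atoms of the corresponding stable model. Second, there are only finitely many other global variables, and they take only finitely many values across all equilibrium models of all instances. Both $\tau$ and the translation of Proposition 4 are plain. General inequalities admit no analogue of the latter.

**Theorem 3.** *For $d\ge2$, no plain translation for $\mathfrak R_d$ or $\mathfrak I_d$ has bounded multiplicity.*

These two theories do have one-to-one translations of finite width once global variables may carry more information.

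**Theorem 4.** *The least width of a one-to-one translation is as follows.*

| Theory | Normal translations | All translations |
|---|---|---|
| $\mathfrak D_d$ | $d-1$ | $\lceil\log_2 d\rceil$ |
| $\mathfrak R_d$ | between $\lceil 3d/2\rceil$ and $2d$ | $\log_2 d+O(1)$ |
| $\mathfrak I_d$ | between $2^{d-1}$ and $2^d-1$ | $d$ |
| $\mathfrak L_{d,n}$ | $\lfloor n^d/2\rfloor$ | $\lfloor d\log_2 n\rfloor$ |
| $\mathfrak L_d$ | no finite width | no finite width |

For normal translations, integrality thus raises the width from linear to exponential. Adding $=$ and $\ne$ then rules out every finite width. In the covers behind the upper bounds, each set $M$ has a witness, so an equilibrium model still determines one.

## 5 Discussion

The closest work is the bound-founded semantics of Cabalar et al. (2026a), in the tradition of Aziz et al. (2013). It obtains the least nonnegative witnesses of clingo[DL] by minimizing over ordered domains. Proposition 4 obtains them within $\mathrm{HT}_c$, using the familiar optimality condition for shortest paths. Theorem 2 locates the real limitation of $\mathrm{HT}_c$ in integer disequalities. It does not apply to ordered domains, where a valuation of one variable can have arbitrarily many predecessors. Our notion of translation is modeled on the faithful and modular translations of Janhunen (2006). We know of no earlier lower bounds on their multiplicity in the hybrid setting.

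Interval partitions have been studied in other fields. They underlie Stanley depth (Herzog et al. 2009), and Proposition 2 is deduced from a theorem of Biró et al. (2010). Matoušek and Škovroň (2007) use them to show that removing degeneracy from an LP-type problem can raise its dimension. This is why Helly-type bounds on the size of bases do not by themselves give our upper bounds. Our construction for $\mathfrak I_d$ adapts the relaxation and parity argument behind the theorem of Doignon (1973), Bell (1977) and Scarf (1977). The counting of pairs in our lower bounds follows an idea from non-clashing teaching (Kirkpatrick et al. 2019). Helly numbers play a related role in proper learning (Bousquet et al. 2020).

Our bounds concern width rather than program size, and they do not restrict translations that inspect the whole program. The translations obtained from covers use atoms $z:Q$ for arbitrary sets $Q$, and we make no claim about their efficiency. The finiteness of $\mathcal E$ also matters: if all atoms of $\mathfrak L_d$ are external, a stable model already fixes its witness. The exact normal widths for $\mathfrak R_d$ and $\mathfrak I_d$ remain open, within factors of $4/3$ and $2$, respectively.

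## Appendix A Proofs of results

### A.1 Proofs of Propositions 1 and 2

We use two elementary tools throughout. First, if $S$ and $S'$ lie in one interval of a cover and $S\cup S'$ is consistent, then $S\cup S'$ lies in that interval too. Hence:

$(*)$ *Satisfiable sets with a consistent but unsatisfiable union never share an interval.*

Second, let $M$ be a well-ordered set. A *scan* is a procedure that, on a finite input $S\subseteq M$, repeatedly names a set $K\subseteq M$ and receives the least element of $S\cap K$. It rejects if there is none. Its next query, and its decision to accept, depend only on the answers so far. The inputs accepted with answers $b_1,\dots,b_r$ to queries $K_1,\dots,K_r$ are exactly the finite sets $S$ with
$$\{b_1,\dots,b_r\}\subseteq S\subseteq M\setminus\bigcup_{i}\{b\in K_i\mid b<b_i\}.\tag{2}$$
So a scan over theory atoms with at most $k$ queries partitions the consistent sets it accepts into intervals of rank at most $k$.

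*Proof of Proposition 1.* Let $U$ be the given set. For $s\in U$, choose an interval $[B_s,M_s]$ containing $U\setminus\{s\}$. These intervals are distinct by $(*)$.

Join $s$ and $s'$ by an edge if $s\in B_{s'}$ or $s'\in B_s$. An induced subgraph on $j$ vertices has at most $kj$ edges, and hence a vertex of degree at most $2k$. Repeatedly selecting such a vertex and deleting it with its neighbors gives an independent set $J$ with $|J|\ge m/(2k+1)$.

For $s\in J$, we have $B_s\subseteq U\setminus J\subseteq U\setminus\{s\}$. Thus $U\setminus J$ lies in at least $|J|$ intervals. ∎

*Proof of Proposition 2.* Biró et al. (2010) prove that the nonempty subsets of a finite set $W$ can be partitioned into families $\{Y\mid A\subseteq Y\subseteq C\}$ with $|C|\ge|W|/2$.

Split the assignments into $\lceil m/(2k+1)\rceil$ groups of size at most $2k+1$, and take such a partition for each group $W$. Let $Y(S)$ be the set of witnesses of $S$ in $W$. Then $A\subseteq Y(S)$ says that $S\subseteq M$, where $M$ is the set of atoms satisfied by all members of $A$. Moreover, $Y(S)\subseteq C$ says that each $w\in W\setminus C$ violates some atom of $S$. A scan checks this with $|W\setminus C|\le k$ queries.

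In the resulting cover, $S$ lies in exactly one interval for each group containing a witness of $S$. ∎

### A.2 Proof of the Main Theorem

We first describe the equilibrium models of a union of formula sets that overlap in few variables. Let $G$ be a finite set of variables and $g$ a valuation over $G$. For a set $\Gamma$ of formulas, let $Y$ be the set of its variables outside $G$.

An *extension* of $\Gamma$ at $g$ is a valuation $u$ over $Y$ such that $g\cup u$ is a model of $\Gamma$ and no $u'\subsetneq u$ has $\langle g\cup u',g\cup u\rangle\models\Gamma$. Its *trace* is
$$H(u)=\{h\subseteq g\mid \langle h\cup u',g\cup u\rangle\models\Gamma\text{ for some }u'\subseteq u\}.$$
Every trace contains $g$. If $\Gamma$ consists of normal rules, traces are closed under intersection.

**Lemma 1.** *Suppose that any two of $\Gamma_0,\dots,\Gamma_r$ share only variables from $G$. The equilibrium models of $\bigcup_i\Gamma_i$ are exactly the valuations $g\cup u_0\cup\dots\cup u_r$ such that each $u_i$ is an extension of $\Gamma_i$ at $g$ and $\bigcap_i H(u_i)=\{g\}$.*

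*Proof.* Variables that occur in no $\Gamma_i$ are undefined in equilibrium models. So consider a model $t=g\cup u_0\cup\dots\cup u_r$, and a valuation $t'\subsetneq t$ whose part on $G$ is $h$. Once $h$ is fixed, the conditions $\langle t',t\rangle\models\Gamma_i$ concern disjoint parts of $t'$.

Some $t'$ with $h=g$ meets all these conditions iff some $u_i$ is not an extension. Some $t'$ with a given $h\subsetneq g$ meets them iff $h$ lies in every trace. ∎

Now fix a translation $\sigma$ of finite width, and let $G$ be its set of global variables. Put $\Gamma_\circ=\sigma(\circ)$, and use one of the following two definitions for all $s$:
$$\Gamma_s=\sigma(s\leftarrow{})\qquad\text{or}\qquad\Gamma_s=\sigma(\bot\leftarrow\neg s)\cup\sigma(\{s,\hat s\}).$$
For a finite consistent set $S$, let $\Gamma(S)=\Gamma_\circ\cup\bigcup_{s\in S}\Gamma_s$. In both cases, $\Gamma(S)$ is the translation of an instance that has the single stable model $S$ if $S$ is satisfiable, and no stable model otherwise. Its parts share only global variables, so Lemma 1 applies.

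**Lemma 2.** *Let $\sigma$ have width at most $N$. Put $k=N$ if $\sigma$ is normal and $k=2^N-1$ otherwise. There is a cover of rank at most $k$ in which each finite consistent $S$ lies in at most as many intervals as $\Gamma(S)$ has equilibrium models.*

*Proof.* Fix $g$ and an extension $u_\circ$ of $\Gamma_\circ$ at $g$. A *label* is a pair $(s,u)$, where $u$ is an extension of $\Gamma_s$ at $g$. Well-order the labels. For each atom that has a label, choose one as its *default*. A *labeling* of $S$ is a set consisting of one label for each $s\in S$.

Consider the following scan over labels. Start with $H=H(u_\circ)$. While $H\ne\{g\}$, choose an inclusion-minimal $h\in H$ by a fixed rule, ask for a label $(s,u)$ with $h\notin H(u)$, and replace $H$ by $H\cap H(u)$. Accept when $H=\{g\}$. By Lemma 1, a labeling of $S$ is accepted iff, together with $g$ and $u_\circ$, it forms an equilibrium model of $\Gamma(S)$.

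Each answer shrinks $H$, so there are at most $2^N-1$ answers. If $\sigma$ is normal, $H$ is always closed under intersection, and $h$ is its least element. The successive choices of $h$ then form a strictly increasing chain of proper subsets of $g$, so there are at most $N$ answers.

Let $\beta$ be the answer sequence of some accepted labeling, and let $L_\beta$ be the set of labels on the right of (2). Let $B$ be the set of atoms in $\beta$. Let $M$ consist of $B$ and all atoms whose default lies in $L_\beta$. Our family has one interval $[B,M]$ for each such triple $(g,u_\circ,\beta)$.

Suppose that $S\in[B,M]$. Label $B$ as in $\beta$, and label $S\setminus B$ by defaults. By (2), this labeling is accepted with answers $\beta$. It gives an equilibrium model of $\Gamma(S)$, so $S$ is satisfiable. This model determines $g$, $u_\circ$ and the labeling, and therefore $\beta$. Hence different triples give different models.

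Conversely, suppose that $S$ is satisfiable. Take $g$ and $u_\circ$ from an equilibrium model of $\Gamma(S)$. Among the accepted labelings of $S$, choose one with the fewest non-default labels, and let $\beta$ be its answer sequence. The traces of $u_\circ$ and of the labels in $\beta$ already intersect in $\{g\}$. Resetting all other labels to their defaults therefore preserves acceptance. By our choice, they were defaults already. So $S$ lies in the interval of $(g,u_\circ,\beta)$. ∎

For the opposite direction, it suffices to handle sets of atoms. The next lemma uses auxiliary atoms $p_s$ as in the appendix of Cabalar et al. (2021).

**Lemma 3.** *Let $\Psi_\circ$ and $\Psi_s$, for $s\in\mathcal T$, be sets of formulas over a set $Z$ of variables. Suppose that, for finite consistent $S$, the set $\Psi(S)=\Psi_\circ\cup\bigcup_{s\in S}\Psi_s$ has between $1$ and $\mu$ equilibrium models if $S$ is satisfiable, and none otherwise. Then there is a translation of multiplicity at most $\mu$ whose global variables lie in $Z$. It is normal if all given formulas are normal rules.*

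*Proof.* Take a fresh propositional variable $p_b$ for each atom $b$, and put
$$\Lambda_s=\{p_s\wedge p_{\hat s}\to\bot\}\cup\{\neg\neg p_s\to\psi\mid\psi\in\Psi_s\}.$$
If $\psi$ is a rule, we merge $\neg\neg p_s$ into its antecedent. Define $\sigma$ as follows.

- $\sigma(\circ)=\Psi_\circ$.
- $\sigma(r)$ contains $r$ with each atom $b$ replaced by $p_b$. It also includes $\Lambda_s$ if the head of $r$ is a theory atom $s$.
- $\sigma(\{s,\hat s\})=\{\neg p_s\to p_{\hat s},\ \neg p_{\hat s}\to p_s\}\cup\Lambda_s\cup\Lambda_{\hat s}$.

No $p_b$ is global. The equilibrium models of the formulas built only from the $p_b$ are the sets $X$ that satisfy conditions 2 and 3 of Section 2 and have $X\cap\mathcal T$ consistent. For every theory atom $s$ in such an $X$, the set $\Lambda_s$ is present.

The truth of $\neg\neg p_s$ at $\langle h,t\rangle$ depends only on $t$. So, for fixed $t$, the remaining formulas reduce to formulas over $Z$, and minimality can be checked separately on $Z$ and on the $p_b$. The equilibrium models of $\sigma(P,\mathcal E)$ are therefore the combinations of such an $X$ with an equilibrium model of $\Psi(X\cap\mathcal T)$. Map each of them to $X$. ∎

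*Proof of Theorem 1.* Lemma 2 gives both implications from left to right.

For the converses, let $([B_\kappa,M_\kappa])_{\kappa\in\mathcal K}$ be the cover. Take variables $z_1,\dots,z_N$, and put $e_1=(z_1:\mathcal K)$ and $e_i=(z_i:\{\mathbf t\})$ for $i>1$. Let $g_\kappa$ give $z_1$ the value $\kappa$ and the other $z_i$ the value $\mathbf t$.

We define *tests* $\varphi_1,\dots,\varphi_k$. In the normal case, $k=N$ and $\varphi_j=e_j$. In the general case, $k=2^N-1$ and the tests are the formulas
$$\bigwedge_{i\in J}e_i\to\bigvee_{i\notin J}e_i\qquad\text{for }J\subsetneq\{1,\dots,N\}.$$
As with the countermodel rules of Cabalar and Ferraris (2007), the test for $J$ fails at $\langle h,g_\kappa\rangle$ iff $h$ defines exactly the $z_i$ with $i\in J$. In both cases, $g_\kappa$ is a model of all tests, and every $h\subsetneq g_\kappa$ fails some test. Moreover, each test is the only one failed by some $h$.

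List the elements of $B_\kappa$ as $\beta_\kappa(1),\dots,\beta_\kappa(k)$, padding with $\circ$. For $b\in\mathcal T\cup\{\circ\}$, let $\Psi_b$ contain
$$\neg\neg\big(z_1:\{\kappa\mid\beta_\kappa(j)=b\}\big)\to\varphi_j\qquad\text{for }1\le j\le k.$$
Add $\neg e_i\to\bot$ to $\Psi_\circ$ for every $i$, and add $\neg(z_1:\{\kappa\mid s\in M_\kappa\})\to\bot$ to $\Psi_s$.

The models of $\Psi(S)$ over $z_1,\dots,z_N$ are the $g_\kappa$ with $S\subseteq M_\kappa$. Such a model is in equilibrium iff every test is imposed, that is, iff $B_\kappa\subseteq S$. So the equilibrium models correspond to the intervals containing $S$, and Lemma 3 applies. ∎

### A.3 Proofs of Theorems 2 and 3 and Propositions 3 and 4

*Proof of Theorem 2.* In $\mathfrak L_d$, the set $\{x_1\ge1,\ x_1\le m,\ x_1\ne1,\dots,x_1\ne m\}$ is consistent and minimal unsatisfiable for every $m\geq1$. By Proposition 1, no cover has bounded rank and bounded ply.

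In $\mathfrak L_{d,n}$, the $n^d$ atoms $\sum_i n^{i-1}x_i\ne c$ with $0\le c<n^d$ form such a set, since each excludes exactly one assignment. By Propositions 1 and 2, the least ply at rank at most $k$ is $\lceil n^d/(2k+1)\rceil$. Both claims now follow from Theorem 1. ∎

*Proof of Proposition 3.* Take the cover of Lemma 2. Let $U$ consist of $x_i\ge1$, $x_i\le m$ and $x_i\ne c$, for $1\le i\le d$ and $1\le c\le m$. For $p\in\{1,\dots,m\}^d$, let $S_p=U\setminus\{x_i\ne p_i\mid 1\le i\le d\}$, and choose an interval $[B_p,M_p]$ containing $S_p$. These intervals are distinct by $(*)$.

Obtain $S$ from $U$ by deleting each disequality independently with probability $\rho=d/(d+k)$. Then $B_p\subseteq S\subseteq S_p$ holds with probability at least $\rho^d(1-\rho)^k\ge(\rho/\mathrm e)^d$. So some $S$ lies in at least $(m\rho/\mathrm e)^d$ intervals. Its atoms, taken as facts, form the required program. ∎

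*Proof of Proposition 4.* Let $S$ be finite and let $w$ be a nonnegative witness on the variables of $S$. Draw an edge from $x$ to $y$ for each atom $x-y\le c$ in $S$ with $w(x)-w(y)=c$. Call $w$ *supported* if every variable is reachable from a variable of value zero.

If $w$ is supported, it lies below every nonnegative witness $w'$. This is clear at the zeros, and it propagates along an edge because $w'(y)\ge w'(x)-c\ge w(x)-c=w(y)$. If $w$ is not supported, subtracting 1 from all unreachable variables gives a smaller nonnegative witness. A satisfiable $S$ has a nonnegative witness, obtained by adding a constant, and hence one of least sum. So it has exactly one supported witness, namely the least nonnegative one.

Let $\Psi_\circ=\emptyset$ and take $\Psi_s$ from (1). On the variables of $S$, the models of $\Psi(S)$ are the nonnegative witnesses $w$. Moreover, $\langle h,w\rangle\models\Psi(S)$ iff the domain of $h$ contains the zeros and is closed under edges. So $w$ is in equilibrium iff it is supported. Lemma 3 gives the translation, with a constant number of rules per component. ∎

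*Proof of Theorem 3.* Suppose that $\sigma$ is plain, with multiplicity at most $\mu$. Let $G$ consist of its global variables and $x_1,\dots,x_d$, and put $N=|G|$. Let $C$ be the number of valuations of $G\setminus\{x_1,\dots,x_d\}$ that occur in equilibrium models. Put $\theta=2^{C2^{2^N}}$ and $q=\mu\theta+1$.

Let $\Delta$ be the union of $\Gamma_\circ$ and the sets $\Gamma_s$ for the atoms $x_i\le0$ and $x_i\ge0$ with $i\ge3$. For a line $\ell$ with equation $ax_1+x_2=c$, let $\Gamma_\ell$ be the union of the sets $\Gamma_s$ for its two nonstrict inequalities. Say that $\ell$ *selects* a point if that point is the value of $(x_1,x_2)$ in an equilibrium model of $\Delta\cup\Gamma_\ell$. Each line selects at most $\mu$ points.

Consider the lines with integers $1\le a\le q$ and $1\le c\le(q+1)m$, where $m>\mu q(q+1)$. Together they select fewer than $m^2$ points. So some $w\in\{1,\dots,m\}^2$ is selected by none of them. Exactly $q$ of these lines pass through $w$.

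Any two lines through $w$ force the witness $(w,0,\dots,0)$. Hence, in equilibrium models for two or more of them, the part $g$ on $G$ ranges over at most $C$ valuations. The *type* of a line $\ell$ through $w$ is the set of pairs $(g,H(u))$, where $g$ is one of these valuations and $u$ is an extension of $\Gamma_\ell$ at $g$. There are at most $\theta$ types. So there are $\mu+1$ lines $\ell_0,\dots,\ell_\mu$ through $w$ of the same type.

Take an equilibrium model of $\Delta\cup\bigcup_i\Gamma_{\ell_i}$. Decompose it by Lemma 1, and let $H_i$ be the trace used for $\ell_i$. If all $H_i$ are equal, Lemma 1 lets us drop all lines but $\ell_0$. Then $\ell_0$ selects $w$, a contradiction.

Otherwise, $(H_0,\dots,H_\mu)$ has at least $\mu+1$ distinct rearrangements. Since the lines have the same type, each rearrangement is realized by extensions at $g$. The intersection of the traces is unchanged, so we obtain $\mu+1$ distinct equilibrium models for a single stable model. This is again a contradiction. ∎

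### A.4 Proof of Theorem 4

Let $k(\mathfrak T)$ be the least rank of a cover of ply 1. The next lemmas bound it for $\mathfrak D_d$, $\mathfrak I_d$ and $\mathfrak R_d$.

**Lemma 4.** $k(\mathfrak D_d)=d-1$.

*Proof.* *Upper bound.* Group the satisfiable sets by their least nonnegative witness $w$, giving unused variables the value zero. By the proof of Proposition 4, the group of $w$ consists of the sets that $w$ satisfies and for which it is supported. A scan checks support by starting from the zeros of $w$ and repeatedly asking for an edge that leaves the set reached so far. There is at least one zero, so $d-1$ queries suffice.

*Lower bound.* Let $U$ consist of $x_i-x_d\le2c$ and $x_d-x_i\le-2c$, for $i<d$ and $1\le c\le m$. It is consistent, because the complements have odd constants. For $p\in\{1,\dots,m\}^{d-1}$, let $S_p$ be the set of atoms of $U$ satisfied by $(2p,0)$, and choose an interval $[B_p,M_p]$ containing it. These intervals are distinct by $(*)$.

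If the rank is at most $d-2$, then $B_p$ omits some variable $x_i$ with $i<d$. Assign $p$ to the grid line through $p$ in direction $i$. There are $(d-1)m^{d-2}$ grid lines, so one of them receives at least $m/(d-1)$ points. The intersection of their sets $S_p$ contains each of their sets $B_p$, and so lies in all their intervals. As $m$ is arbitrary, the ply is unbounded. ∎

**Lemma 5.** $2^{d-1}\le k(\mathfrak I_d)\le2^d-1$.

*Proof.* *Lower bound.* We use the standard extremal example for Doignon's theorem. For each $v\in\{0,1\}^d$, take the atom
$$\sum_{v_i=0}x_i+\sum_{v_i=1}(1-x_i)\ge1 .$$
An integer point $x$ violates the atom whose $v$ has $v_i=1$ exactly when $x_i\ge1$. The point $v$ violates only its own atom. So these $2^d$ atoms form a consistent, minimal unsatisfiable set, and Proposition 1 gives $2k+1\ge2^d$.

*Upper bound.* Choose a point of $\mathbb R^d$ from which all lattice points have distinct distances. Group the satisfiable sets by their nearest witness $x$. Fix $x$, and let $F$ be the finite set of nearer lattice points.

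For each atom $s$ satisfied by $x$, choose an affine function $f_s$ that, on $F\cup\{x\}$, is negative where $s$ holds and positive elsewhere. These conditions are open, and there are countably many atoms. So, choosing the functions one after another, we can make the numbers $f_s(w)$ distinct for distinct pairs $(s,w)$ with $w\in F$.

For $S$ in the group of $x$, put $F_0=F$ and $\lambda_0=0$. While $F_{i-1}\neq\emptyset$, let
$$\lambda_i=\min_{w\in F_{i-1}}\ \max_{s\in S\setminus\{s_1,\dots,s_{i-1}\}}f_s(w).$$
Let $(s_i,w_i)$ be the unique pair with $f_{s_i}(w_i)=\lambda_i$, and put $F_i=\{w\in F_{i-1}\mid f_{s_i}(w)<\lambda_i\}$.

We claim that every $w\in F_i$ has some $s\in S\setminus\{s_1,\dots,s_i\}$ with $f_s(w)>\lambda_i$. For $i=0$, this holds because $F$ contains no witness of $S$. For $i>0$, the maximum at $w\ne w_i$ exceeds $\lambda_i$, and $s_i$ does not attain it. Thus the process is well defined and the $\lambda_i$ increase. Since $w_i\notin F_i$, it stops with $F_r=\emptyset$ for some $r$.

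For $j\ne i$, we have $f_{s_j}(w_i)<\lambda_j$. If $j<i$, this follows from $w_i\in F_j$. If $j>i$, it follows from $f_{s_j}(w_i)<\lambda_i<\lambda_j$. We also have $f_{s_j}(x)<0<\lambda_j$.

If $r\ge2^d$, two of the distinct points $x,w_1,\dots,w_r$ are congruent modulo 2. Their midpoint is a lattice point, and it lies in $F$ by strict convexity of the ball. It satisfies $f_{s_j}<\lambda_j$ for all $j$, contradicting $F_r=\emptyset$. Hence $r\le2^d-1$.

It remains to show that the sets with the same $x$ and the same sequence $(s_i,w_i)_{i\le r}$ form an interval. Put $B=\{s_1,\dots,s_r\}$ and
$$M=B\cup\{s\mid x\text{ satisfies }s,\text{ and }f_s(w_i)<\lambda_i\text{ for all }i\}.$$
Every such set lies in $[B,M]$. Conversely, let $S'\in[B,M]$. Then $x$ satisfies $S'$. Since $F_r=\emptyset$, each $w\in F_{i-1}$ has some $j\ge i$ with $f_{s_j}(w)\ge\lambda_j\ge\lambda_i$. For $i=1$, this shows that $x$ is the nearest witness of $S'$. For general $i$, it shows inductively that the minimum in round $i$ is at least $\lambda_i$. The maximum at $w_i$ equals $\lambda_i$, by the definition of $M$. So $S'$ yields the same sequence. ∎

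For the reals, we use a version of the perturbation method of linear programming.

**Lemma 6.** *Let each of countably many atoms own finitely many rows $a_j\cdot y\le\delta_j$ over $\mathbb R^m$, and let finitely many further rows be permanent. Assume that all $a_j$ are rational and that the $\delta_j$ are linearly independent over $\mathbb Q$. Let $\Pi(S)$ be the polyhedron given by the permanent rows and the rows of $S$. For convex $f$, the finite consistent sets $S$ such that $f$ has a unique minimizer on $\Pi(S)$ can be partitioned into intervals of rank at most $m$.*

*Proof.* At most $m$ rows hold with equality at any point, since a rational dependence among their $a_j$ would carry over to their $\delta_j$.

Let $y$ be the minimizer for $S$, and let $B$ be the set of atoms of $S$ owning a row that holds with equality at $y$. Let $M$ consist of $B$ and the atoms all of whose rows hold strictly at $y$. For every $S'\in[B,M]$, the polyhedra $\Pi(S')$ and $\Pi(S)$ agree near $y$. By convexity, $y$ is also the unique minimizer on $\Pi(S')$. So the sets with the same pair $(y,B)$ form the interval $[B,M]$. ∎

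**Lemma 7.** $\lceil3d/2\rceil\le k(\mathfrak R_d)\le2d$.

*Proof.* *Lower bound.* Let $U$ consist of $x_i\le c$, $x_i\ge c$ and $x_i\ne c$, for all $i$ and $1\le c\le m$. For $p\in\{\frac12,1,\frac32,\dots,m+\frac12\}^d$, let $S_p$ be the set of atoms of $U$ satisfied by $p$. Let $[B_p,M_p]$ be its interval in a cover of ply 1 and rank $k$.

Call $p$ and $q$ *adjacent* if they differ in just one coordinate, where both lie in $\{c-\frac12,c,c+\frac12\}$ for some integer $c$. There are $3md(2m+1)^{d-1}$ adjacent pairs. For adjacent points differing in coordinate $i$, the set $S_p\setminus S_q$ consists of one atom. It is $x_i\ge c$, $x_i\ne c$ or $x_i\le c$, according as $q_i$ is $c-\frac12$, $c$ or $c+\frac12$. In particular, this atom and $p$ determine $q$.

The intervals of $p$ and $q$ differ by $(*)$, so $S_p\cap S_q$ cannot lie in both. Hence $B_p$ meets $S_p\setminus S_q$, or $B_q$ meets $S_q\setminus S_p$. Counting gives $k(2m+1)^d\ge3md(2m+1)^{d-1}$. Letting $m$ grow, we obtain $k\ge3d/2$.

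*Upper bound.* Let $Q(S)$ be the convex set of points satisfying all atoms of $S$ other than disequalities. Let $L$ be a nonempty affine subspace. Call an atom *tight* on $L$ if its comparison is $\le$, $\ge$ or $=$ and its two sides agree throughout $L$. We claim that $S$ is satisfiable and $Q(S)$ has affine hull $L$ iff the following hold.

- (a) Each atom of $S$ holds throughout $L$, or is an inequality or disequality whose left side is nonconstant on $L$.
- (b) The atoms of $S$ that are tight on $L$ have solution set $L$.
- (c) The inequalities of $S$ that are nonconstant on $L$ hold strictly at a common point of $L$.

For necessity, (a) is immediate. At a relative interior point of $Q(S)$, all inequalities that are not tight hold strictly, which gives (c). Near that point, $Q(S)$ agrees with the solution set of the tight atoms. That set is convex and contains $L$, which gives (b). In particular, $L$ is rational.

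For sufficiency, (b) gives $Q(S)\subseteq L$. By (a) and (c), $Q(S)$ contains a nonempty open subset of $L$, from which the disequalities remove only finitely many hyperplanes. This proves the claim.

Now fix a rational $L$ of codimension $c$. Condition (a) merely restricts the available atoms. We treat (b) and (c) by Lemma 6, in each case choosing the $\delta_j$ linearly independent over $\mathbb Q$.

For (b), take a rational affine surjection $y:\mathbb R^d\to\mathbb R^c$ with zero set $L$. Each tight atom becomes one or two rows $a_j\cdot y\le0$. Replace their right sides by positive $\delta_j$. Then (b) holds iff the nonempty polyhedron $\Pi(S)$ is bounded.

Choose $v\in\mathbb R^c$ orthogonal to no nonzero rational vector. A face of positive dimension contains a rational direction, and an unbounded $\Pi(S)$ contains a ray of rational direction. So $\Pi(S)$ is bounded iff both $v\cdot y$ and $-v\cdot y$ have unique minimizers on it. Intersecting the two partitions from Lemma 6 handles (b) with rank at most $2c$.

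For (c), we may assume $c<d$, since the condition is otherwise void. In rational coordinates $u$ on $L$, the strict form of each nonconstant inequality reads $a_j\cdot(u,1)<0$. Add the permanent vector $a_0=(0,\dots,0,-1)$, and choose $\delta_j\le-\|a_j\|$ for all $j$. By scaling, (c) holds iff the rows $a_j\cdot y\le\delta_j$ have a solution in $\mathbb R^{d-c+1}$. This holds iff $\|y\|^2$ has a unique minimizer subject to them. Lemma 6 handles (c) with rank at most $d-c+1$.

Intersecting these partitions gives rank at most $d+c+1\le2d$ if $c<d$, and at most $2d$ if $c=d$.

Finally, each resulting set $M$ has a witness. If $c=d$, it is the single point of $L$. Otherwise, the choice $\delta_j\le-\|a_j\|$ makes all inequalities in $M$ hold on one nonempty open subset of $L$, and countably many disequalities cannot exhaust it. ∎

*Proof of Theorem 4.* Suppose that $1\le k(\mathfrak T)<\infty$. By Theorem 1, and Lemma 2 for width zero, the least width of a one-to-one translation is $k(\mathfrak T)$ in the normal case and $\lceil\log_2(k(\mathfrak T)+1)\rceil$ in general. Lemmas 4, 5 and 7 therefore give the first three rows. The proof of Theorem 2 gives $k(\mathfrak L_{d,n})=\lfloor n^d/2\rfloor$, and hence the fourth row. The last row is the first claim of Theorem 2. ∎
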